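# One Trace Argument Proves the Hart–Mas-Colell Theorem on Uncoupled Dynamics

Claude

*Autonomous unpublished manuscript*

A dynamic of play is *uncoupled* when each player adjusts his strategy without using the payoff functions of the others. Sergiu Hart and Andreu Mas-Colell (2003) proved that, among $C^1$ dynamics whose rest point is required to be hyperbolic and stable, no uncoupled one leads to Nash equilibrium in all games with a single equilibrium. Their theorem gives two games around which this already fails: a two-player game on the unit disk, and a three-player finite game due to James Jordan (1993).

They treat the two games by different methods. For the finite game they observe that the Jacobian of the dynamic has zero trace. The disk game takes most of the work: a lemma on the eigenvalues of the diagonal blocks of the Jacobian, a lemma on its characteristic polynomial, and an appendix that constructs perturbations on four concentric regions.

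Here we show that the zero-trace observation is enough for both games. The new step is to put a small *kink* in the best replies of the disk game. A player must be at rest along the graph of his best reply, and a differentiable function that vanishes on both sides of the kink cannot respond, to first order, to his own strategy. The two lemmas are then unnecessary, and a one-line formula supplies all the perturbations.

## I. The Model

The framework is that of Hart and Mas-Colell (2003). Players and strategy sets are fixed, so a game $\Gamma$ is a list $(u^i)$ of payoff functions. Let $\mathcal U$ be a family of games, each with a single Nash equilibrium $\bar x(\Gamma)$. An **uncoupled** dynamic for $\mathcal U$ is a system

$$\dot x^i=F^i(x;u^i)\quad\text{for all } i$$

on a convex set $X$ of strategy profiles. It is **Nash-convergent** if, in every $\Gamma\in\mathcal U$, the equilibrium is a rest point and all solutions tend to it. As in their paper, we consider only dynamics that are **regular**: in every $\Gamma\in\mathcal U$ the field $F$ is $C^1$, and all eigenvalues of its Jacobian $J$ at $\bar x(\Gamma)$ have negative real parts.

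The family $\mathcal U$ *contains a neighborhood* of $\Gamma_0$ if, for some $\delta>0$, it includes every single-equilibrium game whose payoffs are uniformly within $\delta$ of those of $\Gamma_0$.[^1]

**THEOREM 1** (Hart and Mas-Colell): *Let $\Gamma_0$ be the disk game of Section II or Jordan's game of Section III. If $\mathcal U$ contains a neighborhood of $\Gamma_0$, then no regular uncoupled dynamic for $\mathcal U$ is Nash-convergent.*

Both cases will follow from one lemma. Fix a game $\Gamma=(u^i)\in\mathcal U$ whose equilibrium $\bar x$ is interior to $X$. Let $Z^i$ be the set of equilibria of those games in $\mathcal U$ in which player $i$ has the payoff function $u^i$. Call a vector $v$ *tangent* to $Z^i$ if $Z^i$ contains a point $\bar x+tv+o(t)$ for each small $t>0$.

**LEMMA 2:** *Suppose that, for every $i$, each coordinate direction of $x^i$ is a linear combination of vectors tangent to $Z^i$. Then no regular uncoupled dynamic for $\mathcal U$ is Nash-convergent.*

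**PROOF:**
Let $F$ be such a dynamic. Player $i$ uses the same function $F^i(\cdot\,;u^i)$ in all the games that define $Z^i$, and equilibria are rest points, so this function vanishes on $Z^i$. Its derivative at $\bar x$ therefore annihilates every tangent vector, and hence every coordinate direction of $x^i$. Thus the diagonal of $J$ is zero. But regularity makes the trace of $J$ negative. □

## II. The Example with a Continuum of Strategies

Two players choose points $x$ and $y$ in the closed unit disk $D\subset\mathbb R^2$, and $X=D\times D$. For continuous maps $\alpha,\beta:D\to D$, let $G(\alpha,\beta)$ be the game with payoffs

$$u^1(x,y)=-\|x-\alpha(y)\|^2,\qquad u^2(x,y)=-\|y-\beta(x)\|^2 .$$

Against a mixed strategy, the only best reply is the mean of $\alpha(y)$, respectively of $\beta(x)$. So all equilibria are pure, and they are the solutions of $x=\alpha(y)$, $y=\beta(x)$.

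The **disk game** is $\Gamma_0=G(\phi,\phi)$, where $\phi:D\to D$ is any continuous map with $\phi(z)=2z$ near $0$ and $\phi(\phi(z))\ne z$ for $z\neq0$.

Write $D_r=\{z:\|z\|\le r\}$, and take $0<\varepsilon<1/2$ such that $\phi(z)=2z$ on $D_{2\varepsilon}$. For each 1-Lipschitz map $g:D\to D$, define

$$\phi_g(z):=\phi(z)+w(z)\,g(z),\qquad\text{where } w(z):=\tfrac12\max\{\varepsilon-\|z\|,\,0\}.$$

This map agrees with $\phi$ outside $D_\varepsilon$. It sends $D_\varepsilon$ into $D_{2\varepsilon}$, because $2\|z\|+w(z)\le2\varepsilon$ there. In particular it maps $D$ into $D$.

Since $\|\phi_g-\phi\|\le\varepsilon/2$, the payoffs of any game $G(\phi_g,\phi_h)$ are within $2\varepsilon$ of those of $\Gamma_0$. Choosing $\varepsilon<\delta/2$ puts such a game in $\mathcal U$ whenever it has exactly one equilibrium.

**LEMMA 3:** *For all 1-Lipschitz $g,h:D\to D$, the game $G(\phi_g,\phi_h)$ has at most one equilibrium.*

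**PROOF:**
If an equilibrium $(x,y)$ had both $x$ and $y$ outside $D_\varepsilon$, then $\phi(\phi(x))=x\ne0$, which is excluded. So one of them is in $D_\varepsilon$, and hence both are in $D_{2\varepsilon}$.

On $D_{2\varepsilon}$ the map $\phi$ doubles distances, while $wg$ and $wh$ have Lipschitz constant at most $1/2+\varepsilon/2<1$. Thus $\phi_g$ and $\phi_h$ strictly increase distances there. Two distinct equilibria $(x,y)$ and $(x',y')$ differ in both components, and would give $\|x-x'\|>\|y-y'\|>\|x-x'\|$. □

We apply Lemma 2 to the game

$$\Gamma:=G(\phi_g,\phi_g),\qquad\text{where } g(z_1,z_2):=(|z_1|,|z_2|).$$

Its equilibrium is $(0,0)$, which is unique by Lemma 3.

First, *$Z^1$ contains $(\phi_g(y),y)$ for all $y$ near $0$.* Indeed, put $x=\phi_g(y)$ and $b=(y-2x)/w(x)$. As $y\to0$ we have $x\to0$ and $w(x)\to\varepsilon/2$, so $b\in D$ for small $y$. The constant map $h\equiv b$ satisfies $\phi_h(x)=2x+w(x)b=y$. Hence $(x,y)$ is an equilibrium of $G(\phi_g,\phi_h)$, and by Lemma 3 the only one. This game is therefore in $\mathcal U$, and it gives player 1 the same payoff function as $\Gamma$.

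Next, let $e$ be $(1,0)$ or $(0,1)$, and take $y=\pm te$ with $t>0$. For both signs $g(y)=te$, so

$$\phi_g(\pm te)=t\left(\pm2e+\tfrac{\varepsilon}{2}e\right)+o(t).$$

The two vectors

$$v_+=\left(2e+\tfrac\varepsilon2e,\ e\right),\qquad v_-=\left(-2e+\tfrac\varepsilon2e,\ -e\right)$$

are thus tangent to $Z^1$, and their sum is $\varepsilon\,(e,0)$. This is the hypothesis of Lemma 2 for player 1, and it holds for player 2 by symmetry. Theorem 1 is proved for the disk game.

## III. The Example with Finitely Many Strategies

The argument in this section is Hart and Mas-Colell's, and is included to make the proof complete.

Three players, numbered modulo 3, have two strategies each. Let $x^i$ be the probability that $i$ uses his first strategy, so that $X=[0,1]^3$. Given positive numbers $a^1,a^2,a^3$, the payoffs are

$$u^i(x)=a^ix^i(1-x^{i+1})+(1-x^i)\,x^{i+1}.$$

**Jordan's game** $\Gamma_0$ has $a^1=a^2=a^3=1$.

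Put $c^{i+1}:=a^i/(1+a^i)$. The slope of $u^i$ in $x^i$ is $(1+a^i)(c^{i+1}-x^{i+1})$, so $c$ is an equilibrium. In any equilibrium, if $x^{i+1}-c^{i+1}$ is nonzero, then $x^i\in\{0,1\}$ and $x^i-c^i$ has the opposite sign. Signs cannot alternate around a cycle of length three, so $c$ is the only equilibrium. These games thus belong to $\mathcal U$ when all $a^i$ are near 1.

Starting from $\Gamma_0$, vary $a^{i-1}$ alone. This leaves $u^i$ unchanged and moves only the coordinate $c^i$, through an interval around $1/2$. So the direction of $x^i$ is itself tangent to $Z^i$, and Lemma 2 applies with $\Gamma=\Gamma_0$. This completes the proof of Theorem 1.

## IV. Discussion

(a) Two ideas are taken from Hart and Mas-Colell (2003): locating zeros of one player's dynamic by changing the others' payoffs, and the zero-trace contradiction, which they use for finite games. Emmanouil-Vasileios Vlatakis-Gkaragkounis and Pucheng Xiong (2026, Section 3) carry the latter over to three-qubit games. In those examples the trace vanishes because the players are indifferent at equilibrium. In the disk game the equilibrium is strict, and the kink does the work of indifference. We know of no earlier use of this device.

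(b) The proof needs only that equilibria are rest points and that, in the one game $\Gamma$, the field is differentiable at the equilibrium with negative trace. It also uses only the two defining properties of $\phi$. The original appendix checks its perturbations using a further property of one sample $\phi$, namely that it rotates by angles between $0$ and $\pi/4$.

(c) Section II invokes regularity in a game whose best replies are not differentiable at the equilibrium, which the hypotheses of Theorem 1 allow. The original proof invokes it only in games whose best replies are affine near the equilibrium. A reader who wishes to assume stability only in such games will find a separate short argument in the Appendix. It plays no part in the proof above.

(d) Theorem 1 concerns dynamics whose state is the strategy profile. Sarah A. Toonsi and Jeff S. Shamma (2025) show that auxiliary states allow uncoupled dynamics to stabilize locally any given regular, completely mixed equilibrium of a finite game. They also give pairs of games that cannot be stabilized simultaneously. The Appendix exhibits an obstruction of a similar kind, with four games and no auxiliary states.

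## APPENDIX

This optional supplement shows that the kink can be avoided, at the price of comparing four games.

**PROPOSITION 4:** *Let $\mathcal U$ contain a neighborhood of the disk game. There are four games in $\mathcal U$, with equilibrium $(0,0)$ and best replies $\pm2z$ near $0$, for which the following holds. If a $C^1$ uncoupled dynamic has the equilibrium of every game in $\mathcal U$ as a rest point, then in one of the four games its Jacobian at $(0,0)$ has an eigenvalue with nonnegative real part.*

**PROOF:**
Take $0<\varepsilon<1/5$ with $\phi(z)=2z$ on $D_{5\varepsilon}$. Let $m:D\to[0,1]$ be continuous, equal to 1 on $D_\varepsilon$ and to 0 outside $D_{2\varepsilon}$. Put $\psi_1=\phi$, and let $\psi_{-1}(z)$ be $\phi(z)$ rotated by the angle $\pi m(z)$. Consider the games

$$G(\psi_\sigma+mb,\ \psi_\tau+mc),\qquad \sigma,\tau\in\{1,-1\},\quad b,c\in D_{\varepsilon/2}.$$

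The four games of the statement are those with $b=c=0$.

All these maps agree with $\phi$ outside $D_{2\varepsilon}$ and send $D_{2\varepsilon}$ into $D_{5\varepsilon}$. So for small $\varepsilon$ the games are within $\delta$ of $\Gamma_0$. As in Lemma 3, any equilibrium has $x,y\in D_{5\varepsilon}$, where

$$\|x\|\ge2\|y\|-\varepsilon/2,\qquad \|y\|\ge2\|x\|-\varepsilon/2 .$$

Adding gives $\|x\|+\|y\|\le\varepsilon$. The equilibria are therefore the solutions in $D_\varepsilon\times D_\varepsilon$ of $x=2\sigma y+b$, $y=2\tau x+c$, and there is at most one.

Taking $b=0$ and $c=(1-4\sigma\tau)y$ shows that player 1's function for the best reply $\psi_\sigma$ vanishes at $(2\sigma y,y)$ for all small $y$. The symmetric statement holds for player 2. The Jacobians of the four games thus have the form

$$J_{\sigma\tau}=\begin{bmatrix}A_\sigma&0\\0&B_\tau\end{bmatrix}\begin{bmatrix}I&-2\sigma I\\-2\tau I&I\end{bmatrix},$$

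where, by uncoupledness, $A_\sigma$ does not depend on $\tau$ and $B_\tau$ does not depend on $\sigma$.

Suppose that all eigenvalues of all four have negative real parts. The same then holds for their inverses, so[^2]

$$0>\operatorname{trace}J_{\sigma\tau}^{-1}=\frac{\operatorname{trace}A_\sigma^{-1}+\operatorname{trace}B_\tau^{-1}}{1-4\sigma\tau}.$$

The two numerators with $\sigma=\tau$ are positive, and the two with $\sigma\ne\tau$ are negative. But both pairs have the same sum, a contradiction. □

[^1]: Less is needed. Every game used below belongs to one of the two families that Hart and Mas-Colell call $\mathcal U_0$, so it is enough that $\mathcal U$ contain the members of the relevant family that are close to $\Gamma_0$.

[^2]: For $\sigma=\tau=1$ this block form appears in Hart and Mas-Colell (2003). The coefficient of the characteristic polynomial that they compute in their Lemma 3 equals $-\det J\cdot\operatorname{trace}J^{-1}$.
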